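\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W_1}
\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\I}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Which Stochastic Optimizers Are Stable Uniformly in Time?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On smooth strongly convex losses, stochastic gradient descent (SGD) has Wasserstein stability $O(1/n)$, uniformly over all iterations and all small step-sizes. We determine which other optimizers share this property, among all update rules that are smooth functions of the past gradients with exponentially fading memory. Call a rule biased if some centred gradient noise produces a nonzero average update. We prove that in every dimension $d\ge2$, every biased rule has a strongly convex problem on which its averaged dynamics has a whole curve of equilibria. On this problem, with small Robbins--Monro step-sizes, the stability does not tend to zero with $n$, and the expected generalization error reaches the worst possible order $n^{-1/2}$. This applies to Adam, RMSProp, gradient clipping and Muon. Under boundedness and non-degeneracy conditions, we then prove that three properties of an optimizer are equivalent: time-uniform $O(1/n)$ stability, geometric ergodicity, and convergence of the averaged dynamics to the risk minimizer. In particular, delaying the preconditioner of Adam by one step, as in ADOPT, restores time-uniform stability.
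\end{abstract}

\noindent\textbf{Keywords:} Algorithmic stability, adaptive optimizers, geometric ergodicity.

\section{Introduction}

A learning algorithm receives a sample $X_n=(x_1,\dots,x_n)$, drawn i.i.d.\ from a distribution $\D$ on a data space $\X$, and seeks a parameter $\theta\in\R^d$ with a small risk $F_\D(\theta):=\E_{x\sim\D}f(\theta,x)$. Algorithmic stability \cite{BE} bounds the generalization error by the effect of replacing one data point. Hardt, Recht and Singer \cite{HRS} showed that for SGD on smooth strongly convex losses this effect is $O(1/n)$, however long the algorithm runs and however small its step-size is.

Zhu, G\"urb\"uzbalaban, Raj and \c{S}im\c{s}ekli \cite{ZGRS} derived such \emph{time-uniform} bounds from the perturbation theory of Markov chains \cite{RS}. Their method requires geometric ergodicity, a Lyapunov function and a one-step estimate. They pointed to ergodicity as the key ingredient, raised the question of when time-uniform bounds are possible, and suggested that the method should extend to other popular optimizers. Two questions follow. Which optimizers are time-uniformly stable? Is ergodicity necessary, or only convenient?

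Much of the subsequent work concerns momentum, where the update is still linear in the gradients. Stability bounds appear in \cite{Dang,Lei} and contraction estimates in \cite{Lee}; an earlier lower bound for the full-batch Nesterov method is due to \cite{AK}. Adam \cite{KB}, gradient clipping and Muon \cite{Muon} are nonlinear. It is known that nonlinear methods can miss the minimizer under gradient noise \cite{RKK,KHS}, and that their averaged dynamics need not be the gradient flow of the loss \cite{DJ,Song}. Missing the minimizer does not by itself preclude stability, since an algorithm could converge to another point that depends smoothly on the data. The closest work is that of Boudou, Le Bars, Gupta and Bellet \cite{Boudou}. They prove a rigidity theorem that ties the non-expansiveness argument of \cite{HRS} to \emph{affine} aggregation of the gradients, and they study its consequences for stability.

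In this paper we characterize time-uniform stability itself, for stochastic optimizers with memory. The dividing line is not affinity. Our contributions are the following.
\begin{itemize}
\item We prove that \emph{any} bias, however small, destroys time-uniform stability (Theorem~\ref{thm:lower}). For each biased optimizer we construct one strongly convex problem, independent of $n$ and of the step-sizes $\eta_k$, on which the stability is at least of order $\min\{1,\sum_k\eta_k/n\}$ as long as $\sum_k\eta_k^2$ is small. This is the rate that \cite{HRS} obtains \emph{without} strong convexity. The expected generalization error on this problem reaches order $n^{-1/2}$. The mechanism is a rigidity property of the mean in dimension at least two (Lemma~\ref{lem:rigid}).
\item We prove that time-uniform stability, geometric ergodicity and consistency are equivalent properties of an optimizer (Theorem~\ref{thm:equiv}). Thus the ergodicity step of \cite{ZGRS} is necessary in our setting. For small step-sizes it also follows from convergence of the averaged dynamics alone. This gives time-uniform $O(1/n)$ bounds for a nonlinear adaptive method (Corollary~\ref{cor:adopt}).
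\end{itemize}
Our smoothness assumption excludes discontinuous rules such as the exact sign function. The condition number of the hard problem depends on the optimizer, and the constants in the upper bound are not explicit and may depend on $d$. Proofs are deferred to the Appendix.

\section{Technical Background}

\subsection{Wasserstein stability and the class of losses}

We write $|\cdot|$ for Euclidean and operator norms, and $\W$ for the $1$-Wasserstein distance. A square matrix $P$, not necessarily symmetric, is \emph{positive} if $\ip{Pz}{z}>0$ for all $z\ne0$. A map is $C^{1,1}$ if it is differentiable and its derivative is Lipschitz on bounded sets.

We write $X_n\cong\hat X_n$ if the two datasets differ in at most one position, and denote by $\nu_k$ and $\hat\nu_k$ the corresponding laws of the $k$-th iterate. For a loss $\ell$, the expected generalization error is
\[
\operatorname{gen}_k(\ell):=\E\Big[\int\ell(\theta_k,x)\,\D(dx)-\frac1n\sum_{i=1}^n\ell(\theta_k,x_i)\Big].
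\]
If $\ell$ is $\mathcal L$-Lipschitz in $\theta$, then $|\operatorname{gen}_k(\ell)|\le\mathcal L\sup_{X_n\cong\hat X_n}\W(\nu_k,\hat\nu_k)$; see \cite{HRS,ZGRS}.

\begin{assumption}\label{as:loss}
The space $\X$ is compact and metric, and $f$ and $\nabla f$ are continuous on $\R^d\times\X$. There are $0<\mu\le L$ such that, for all $\theta,x,x'$, the Hessian $\nabla^2f(\cdot,x)$ is $L$-Lipschitz and
\[
\mu I\preceq\nabla^2f(\theta,x)\preceq LI,\qquad|\nabla f(0,x)|\le L,\qquad|\nabla f(\theta,x)-\nabla f(\theta,x')|\le L.
\]
\end{assumption}

Ridge-regularized logistic regression with bounded data is an example. For SGD with steps $\eta_k\le1/L$, two runs that use the same indices satisfy $\E|\theta_{k+1}-\hat\theta_{k+1}|\le(1-\eta_k\mu)\E|\theta_k-\hat\theta_k|+\eta_kL/n$. Hence
\begin{equation}\label{eq:sgd}
\sup_k\W(\nu_k,\hat\nu_k)\le\frac{L}{\mu n}.
\end{equation}
This is the benchmark for all other optimizers.

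\subsection{Optimizers with fading memory}

Fix $\rho\in(0,1)$. A \emph{history} is a sequence $G=(g_0,g_1,\dots)$ of vectors in $\R^d$, listed from the most recent, with $\|G\|^2:=\sum_j\rho^j|g_j|^2<\infty$. An \emph{optimizer} is a map $\Psi$ from this Hilbert space to $\R^d$. Such weighted norms are a standard way to express fading memory \cite{BC}. Fix a batch-size $b$, and let $\xi_k=(\xi_{k,1},\dots,\xi_{k,b})$ consist of independent uniform draws from the dataset. Starting from $G_0=0$, the recursion is
\begin{equation}\label{eq:rec}
G_{k+1}=\big(\nabla f(\theta_k,\xi_{k,1}),\dots,\nabla f(\theta_k,\xi_{k,b}),G_k\big),\qquad
\theta_{k+1}=\theta_k-\eta_k\Psi(G_{k+1}).
\end{equation}

Let $\pi$ be a compactly supported law on $\R^d$, and let $\pi+z$ be its translate by $z$. We call $\pi$ \emph{centred} if its mean is zero. For a history $G$ with i.i.d.\ entries of law $\pi$, define
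\[
M(\pi):=\E\Psi(G),\qquad P(\pi):=D_zM(\pi+z)\big|_{z=0}.
\]
For a law $\D$ on $\X$, let $h_\D(\theta)$ be the value of $M$ at the law of $\nabla f(\theta,x)$, $x\sim\D$. The \emph{mean flow} $\dot\vartheta=-h_\D(\vartheta)$, with $\D$ the empirical law, is the small-step limit of \eqref{eq:rec}.

\begin{assumption}\label{as:opt}
The map $\Psi$ is $C^{1,1}$, $\Psi(0)=0$, and $P_0:=P(\delta_0)$ is positive.
\end{assumption}

The last condition says that a small constant gradient produces a descent step.

\begin{definition}
The optimizer is \emph{unbiased} if $M(\pi)=0$ for every centred $\pi$. Otherwise it is \emph{biased}.
\end{definition}

We give examples for $b=1$; for larger $b$, replace the entries by batch means. Let $\epsilon>0$, $\beta_1,\beta_2\in[0,1)$, and
\[
\mathsf m=(1-\beta_1)\sum_{j\ge0}\beta_1^jg_j,\qquad\mathsf v_i=(1-\beta_2)\sum_{j\ge0}\beta_2^jg_{i+j}^2,
\]
where operations on vectors act coordinatewise.
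\begin{itemize}
\item SGD with momentum is $\Psi=\mathsf m$.
\item Adam without its start-up correction factors is $\Psi=\mathsf m/(\epsilon+\sqrt{\mathsf v_0})$, with the usual condition $\beta_1^2<\beta_2$. The case $\beta_1=0$ is RMSProp.
\item Normalized, or softly clipped, SGD is $\Psi=\mathsf m/(\epsilon+|\mathsf m|)$. Muon applies finitely many Newton--Schulz steps to this quantity, viewed as a matrix. These steps form an odd polynomial map with a positive linear coefficient.
\item \emph{Delayed Adam} is $\Psi=(1-\beta_1)\sum_{j\ge0}\beta_1^j\,g_j/\sqrt{\epsilon^2+\mathsf v_{j+1}}$. This is a smooth form of ADOPT \cite{ADOPT} without clipping; the delay goes back to AdaShift \cite{AdaShift}.
\end{itemize}
All of them satisfy Assumption~\ref{as:opt} when $\rho$ is close to $1$. For the second and third items, note that $x\mapsto Ax/(\epsilon+\|x\|)$ is $C^{1,1}$ on a Hilbert space for every bounded linear $A$, and that $|\mathsf m|\le C\sqrt{\mathsf v_0}$ coordinatewise when $\beta_1^2<\beta_2$. In the last item, the $j$-th term has $C^2$ norm $O(\beta_1^j\rho^{-3j/2})$ on bounded sets.

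\section{Wasserstein Instability of Biased Optimizers}

\subsection{Warm up: quadratic case}

Consider SGD in $\R^2$ with each gradient clipped to norm at most $1$. Take two losses $\ip{a_i}{\theta}+\frac12\ip{\theta}{H_i\theta}$, with frequencies $2/3$ and $1/3$, where
\[
a_0=\begin{pmatrix}-1/2\\0\end{pmatrix},\quad H_0=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad
a_1=\begin{pmatrix}2\\0\end{pmatrix},\quad H_1=\begin{pmatrix}26&5\\5&1\end{pmatrix}.
\]
Both are strongly convex, and the clipped gradients average to zero at $\theta=0$. The Jacobian of this average is
\[
\frac23H_0+\frac13\begin{pmatrix}0&0\\0&1/2\end{pmatrix}H_1=\frac16\begin{pmatrix}4&4\\9&9\end{pmatrix},
\]
which is singular. In the direction $(1,-1)$ there is no first-order restoring force to oppose a change in the data. The cause is that the derivative of clipping at $a_1$ is not a multiple of the identity. We will show that every biased optimizer has such a derivative somewhere, and that the restoring force can then be cancelled along an entire curve.

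\subsection{General case}

Write $S_k:=\sum_{j<k}\eta_j$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, and let $\Psi$ be a biased optimizer satisfying Assumption~\ref{as:opt}. There exist a loss $f$ satisfying Assumption~\ref{as:loss} on a finite data space, a law $\D$ such that $h_\D$ vanishes on a curve, and a constant $c>0$, with the following property. Let $n\ge1/c$ and $|\theta_0|\le c$, where $\theta_0$ may be random and is independent of the data. Let the positive step-sizes and the horizon $T$ satisfy $\sum_{k<T}\eta_k^2\le c$ and $S_T\ge1/c$. Then
\begin{equation}\label{eq:lowW}
\max_{k\le T}\ \sup_{X_n\cong\hat X_n}\W(\nu_k,\hat\nu_k)\ \ge\ c\min\Big\{1,\frac{S_T}{n}\Big\}.
\end{equation}
If moreover $S_T\ge\sqrt n$, then the truncated loss $\ell=\min\{f,1\}$ satisfies
\begin{equation}\label{eq:lowG}
\max_{k\le T}\ \operatorname{gen}_k(\ell)\ \ge\ \frac{c}{\sqrt n}.
\end{equation}
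\end{theorem}

For any fixed schedule with $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2\le c$, the time-uniform stability is therefore at least $c$ for every large $n$. SGD satisfies \eqref{eq:sgd} on the same problem.

For a small constant step-size $\eta$, the choice $T=\lfloor c/\eta^2\rfloor$ gives a lower bound of order $\min\{1,1/(\eta n)\}$. Thus no bound $C/n$ holds uniformly in $\eta$. When $\eta$ is a small multiple of $n^{-1/2}$, the bound \eqref{eq:lowG} is reached within $O(n)$ iterations. Its order cannot be improved: on a finite data space, every algorithm has generalization error $O(n^{-1/2})$ for a bounded loss. The truncated loss is one of the surrogates proposed in \cite{ZGRS}.

\subsection{Optimizers that damp large gradients}

There is a simple test for bias. Let $\I_0(g)$ be the sum, over $j\ge0$, of the values of $\Psi$ at the history with $g$ in position $j$ and zeros elsewhere. This is the total response to one isolated gradient.

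\begin{corollary}\label{cor:adam}
Let $d\ge2$ and let Assumption~\ref{as:opt} hold. If $\I_0$ is not linear, and in particular if $|\I_0(g)|=o(|g|)$ as $|g|\to\infty$, then the conclusions of Theorem~\ref{thm:lower} hold. This is the case for Adam, RMSProp, normalized SGD and Muon, at every batch-size.
\end{corollary}

So an optimizer in this class cannot both damp outlying gradients and have the stability of SGD. Hard per-sample clipping is treated in Remark~\ref{rem:clip}.

\section{Wasserstein Stability, Ergodicity and Consistency}

\subsection{The equivalence}

In this section the step-size is a constant $\eta$.

\begin{assumption}\label{as:reg}
(i) For every loss satisfying Assumption~\ref{as:loss} and every $R_0$, there are $\bar\eta>0$ and $R$ such that $|\theta_k|\le R$ for all $k$, all $\eta\le\bar\eta$, all $|\theta_0|\le R_0$ and all sequences of data points. (ii) $\ip{M(\delta_g)}{g}>0$ for all $g\ne0$. (iii) $P(\pi)$ is positive for every centred $\pi$.
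\end{assumption}

Part (i) takes the place of the drift condition in \cite{ZGRS}. Part (ii) says that the method descends when there is no noise. Part (iii) says that noise does not cancel or reverse the response to a small shift of the gradients.

\begin{theorem}\label{thm:equiv}
Let $d\ge2$, and let $\Psi$ satisfy Assumptions~\ref{as:opt} and~\ref{as:reg}. The following properties are equivalent, where each is required for every loss satisfying Assumption~\ref{as:loss} and every $R_0>0$.
\begin{enumerate}
\item[(a)] \emph{Time-uniform stability.} There are $C,\bar\eta>0$ such that $\W(\nu_k,\hat\nu_k)\le C/n$ for all $k$, $n$, $X_n\cong\hat X_n$, $\eta\le\bar\eta$ and $|\theta_0|\le R_0$.
\item[(b)] \emph{Geometric ergodicity.} There are $C,c,\bar\eta>0$ such that, for every dataset and every $\eta\le\bar\eta$, the laws of the $k$-th iterates started from $\theta$ and $\theta'$, with $|\theta|,|\theta'|\le R_0$, are within $\W$-distance $Ce^{-c\eta k}|\theta-\theta'|$.
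\item[(c)] \emph{Consistency.} For every law $\D$ on $\X$, every trajectory of the mean flow converges to the minimizer of $F_\D$.
\end{enumerate}
When they hold, $\Psi$ is unbiased, and $\sup_k|\operatorname{gen}_k(f)|=O(1/n)$ uniformly over small $\eta$.
\end{theorem}

The equivalence concerns the optimizer over the whole class of losses. A biased optimizer may well be stable on a particular problem.

\subsection{Adaptive case with a delayed preconditioner}

Property (c) holds whenever $M(\pi)$ has a positive inner product with the mean of $\pi$ for every non-centred $\pi$. Indeed, $F_\D$ is then a strict Lyapunov function for the mean flow. No contraction estimate has to be checked.

\begin{corollary}\label{cor:adopt}
For $d\ge2$, all $\beta_1,\beta_2\in[0,1)$ and all $\epsilon>0$, delayed Adam satisfies (a), (b) and (c).
\end{corollary}

Adam and delayed Adam are both nonlinear and use the same two moving averages, but they fall on opposite sides of the classification.

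\section{Conclusion}

Within a broad class of optimizers, time-uniform stability on strongly convex losses is equivalent to geometric ergodicity and to consistency. Every biased optimizer loses the benefit of strong convexity on some problem. It remains to find the smallest condition number at which this happens for a given optimizer, to obtain explicit constants in Theorem~\ref{thm:equiv}, and to treat discontinuous rules and decoupled weight decay.

\appendix
\section*{Appendix}

The Appendix has three parts.
\begin{itemize}
\item Section~\ref{app:tech} establishes the regularity of $M$ and an averaging estimate.
\item Section~\ref{app:lower} proves Theorem~\ref{thm:lower} and Corollary~\ref{cor:adam}.
\item Section~\ref{app:equiv} proves Theorem~\ref{thm:equiv} and Corollary~\ref{cor:adopt}.
\end{itemize}
Assumption~\ref{as:opt} is in force throughout, and $\varrho:=\sqrt\rho$. The positive constants $c,C$ may change from line to line. They never depend on $n$, the dataset or the step-sizes.

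\section{Technical Lemmas}\label{app:tech}

\subsection{Regularity of the average update}

We have $\|G-G'\|\le\sum_j\varrho^j|g_j-g_j'|$. Coupling the entries therefore shows that $M$ and $P$ are $\W$-Lipschitz on laws supported in a fixed ball. For such laws and bounded $z$,
\begin{equation}\label{eq:shift}
M(\pi+z)=M(\pi)+P(\pi)z+O(|z|^2).
\end{equation}
Let $G$ have i.i.d.\ entries of law $\pi$, and let $G^{j\to g}$ be $G$ with entry $j$ replaced by $g$. The influence function of $M$, in the sense of \cite{Hampel}, is
\[
\I_\pi(g):=\sum_{j\ge0}\big(\E\Psi(G^{j\to g})-\E\Psi(G)\big).
\]
The $j$-th term and its derivative in $g$ are $O(\varrho^j)$. Hence $\I_\pi$ is $C^1$, and both $\I_\pi$ and $D\I_\pi$ are continuous in $\pi$ on laws supported in a fixed ball. Clearly $\int\I_\pi\,d\pi=0$. Also $\I_{\delta_0}=\I_0$, and expanding $\Psi$ at $0$ gives
\begin{equation}\label{eq:I0}
\I_0(g)=P_0g+O(|g|^2).
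\end{equation}

\begin{lemma}\label{lem:analytic}
For $\pi=\sum_{i=0}^Np_i\delta_{a_i}$, write $M(a,p):=M(\pi)$. This function is jointly $C^{1,1}$ in the atoms $a$ and the probability vector $p$. It extends holomorphically in $p$ to the convex set $\Omega=\{p\in\mathbb C^{N+1}:\sum p_i=1,\ \sum|p_i|<\varrho^{-1/2}\}$. At a probability vector $p$, and for $\sum q_i=0$,
\begin{equation}\label{eq:deriv}
\partial_pM\cdot q=\sum_iq_i\I_\pi(a_i),\qquad
\partial_{a_i}M=p_iD\I_\pi(a_i),\qquad
P(\pi)=\sum_ip_iD\I_\pi(a_i).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi_J(G):=\Psi(g_0,\dots,g_{J-1},0,0,\dots)$, so that $\Psi_0=0$. Then
\[
M(a,p)=\sum_{J\ge0}\ \sum_{i_0,\dots,i_J}p_{i_0}\cdots p_{i_J}\,(\Psi_{J+1}-\Psi_J)(a_{i_0},\dots,a_{i_J}).
\]
For bounded atoms, each difference and its derivative in $a$ are $O(\varrho^J)$. So the series and its derivative in $a$ converge uniformly on $\Omega$, to functions that are holomorphic in $p$. Cauchy's estimates bound $\partial_pM$, $\partial_p^2M$ and $\partial_p\partial_aM$ on the simplex. The formula $M=\E\Psi(G)$ shows that $\partial_aM$ is Lipschitz in $a$ there. This proves the regularity claims.

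With $\Psi_J$ in place of $\Psi$, the first identity in \eqref{eq:deriv} is the product rule and the second is the chain rule. Both pass to the limit $J\to\infty$, by the uniform convergence above and dominated convergence. The third is the sum of the second over $i$.
\end{proof}

\subsection{Averaging}

The next estimate is a form of the ODE method \cite{BMP}, proved with the martingale projections of \cite{Wu}.

\begin{lemma}\label{lem:avg}
Let Assumption~\ref{as:loss} hold, and let $h=h_{\hat\D}$, where $\hat\D$ is the empirical law of the dataset. Let $\U$ be a ball and let $u:\R^d\to\R$ be $C^{1,1}$. Run \eqref{eq:rec} from $\theta_0\in\U$ and $\|G_0\|\le R$, and let $k^\star$ be the first $k$ with $\theta_k\notin\U$. If $\sigma^2:=\sum_{k<T}\eta_k^2\le1$, then
\[
\E\max_{k\le T\wedge k^\star}\Big|u(\theta_k)-u(\theta_0)+\sum_{j<k}\eta_j\ip{\nabla u(\theta_j)}{h(\theta_j)}\Big|\le C\sigma,
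\]
where $C$ does not depend on $T$.
\end{lemma}

\begin{proof}
Extend $(\xi_k)$ independently to negative times. Define
\[
\Gamma_k(\theta):=\big(\nabla f(\theta,\xi_k),\nabla f(\theta,\xi_{k-1}),\dots\big),\qquad\psi_k(\theta):=\Psi(\Gamma_k(\theta)),
\]
where each batch contributes $b$ entries. Then $\E\psi_k(\theta)=h(\theta)$. For $k<k^\star$ we have $|\theta_{k+1}-\theta_k|\le C\eta_k$, and hence
\begin{equation}\label{eq:frozen}
\|G_{k+1}-\Gamma_k(\theta_k)\|\le C\kappa_k,\qquad\kappa_k:=\varrho^k+\sum_{i<k}\varrho^{k-i}\eta_i.
\end{equation}
The Cauchy--Schwarz inequality gives $\sum_{k<T}\eta_k\kappa_k\le C\sigma$. By Taylor's formula, it therefore suffices to bound the partial sums of $\eta_k\ip{\nabla u}{\psi_k-h}(\theta_k)$.

Let $\E_j$ denote conditional expectation given $(\xi_i)_{i\le j}$. For a deterministic $\theta$,
\[
\ip{\nabla u}{\psi_k-h}(\theta)=\sum_{l\ge0}Z_{k,l}(\theta),\qquad
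Z_{k,l}(\theta):=\ip{\nabla u(\theta)}{(\E_{k-l}-\E_{k-l-1})\psi_k(\theta)}.
\]
Resampling $\xi_{k-l}$ changes $\psi_k$ and $D\psi_k$ by $O(\varrho^l)$ on bounded sets. Thus $Z_{k,l}$ is bounded and Lipschitz there, with constant $C\varrho^l$. For $k<k^\star$, replacing its argument $\theta_k$ by $\theta_{(k-l)^+\wedge k^\star}$ for all $l$ costs at most $C\kappa_k$ in total. The new argument does not depend on $(\xi_i)_{i\ge k-l}$. So for each fixed $l$, the terms $\eta_kZ_{k,l}(\theta_{(k-l)^+\wedge k^\star})$ are martingale differences. By Doob's inequality, the expected maximum of their absolute partial sums is at most $C\varrho^l\sigma$. Summing over $l$ proves the lemma.
\end{proof}

\section{Proofs of the Instability Results}\label{app:lower}

We proceed in three steps. We find a noise law whose influence function has a non-scalar derivative, use it to build a curve of equilibria, and show that a change in the data moves the iterates along that curve.

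\subsection{Rigidity of the mean}

\begin{lemma}\label{lem:rigid}
Let $d\ge2$ and let $\Psi$ be biased. There is a law $\pi=\sum_{i=0}^Np_i\delta_{a_i}$, with all $p_i>0$ and $M(\pi)=0$, such that
\[
P:=P(\pi)\qquad\text{and}\qquad Q:=P^{-1}\sum_ip_i\I_\pi(a_i)a_i^\top
\]
are positive, and $W:=p_NP^{-1}D\I_\pi(a_N)$ is not a multiple of the identity.
\end{lemma}

\begin{proof}
By continuity of $M$, there is a finitely supported centred law $\pi^\sharp$ with $M(\pi^\sharp)\ne0$. Take as atoms $a_0=0$, the $2d$ points $\pm r_0\mathbf e_l$, and the atoms of $\pi^\sharp$. Here $(\mathbf e_l)$ is the standard basis and $r_0$ is small. We use the weights of all atoms except $a_0$ as coordinates, and split them into the weights $p^+\in\R^d$ of the points $+r_0\mathbf e_l$ and the remaining weights $u$. The origin corresponds to $\delta_0$. By Lemma~\ref{lem:analytic}, $M$ is analytic in a full neighbourhood of the origin, negative weights included.

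By \eqref{eq:I0} and \eqref{eq:deriv}, $\partial M/\partial p^+=r_0P_0+O(r_0^2)$ at the origin, and this matrix is invertible. The implicit function theorem gives an analytic map $u\mapsto p^+(u)$ on a ball around $0$, along whose graph $M=0$ and $\partial M/\partial p^+$ is invertible. Let $A(u):=\sum_ip_ia_i$ be the mean along this graph.

\emph{The map $A$ is not constant.} Otherwise $A\equiv A(0)=0$. The equation $\sum p_ia_i=0$ determines $p^+$ from $u$, so $M$ would vanish on a relatively open subset of the real vectors $p\in\Omega$ with $\sum p_ia_i=0$. These vectors form a convex set, so by analyticity $M$ would vanish on all of them. This contradicts $M(\pi^\sharp)\ne0$. Since $A$ is analytic, it follows that $DA(u)\ne0$ on a dense set.

\emph{Choice of the weights.} First give each $-r_0\mathbf e_l$ the weight $t>0$ and the atoms of $\pi^\sharp$ the weight $0$. As $t\to0$, \eqref{eq:I0} gives
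\[
p_l^+=t(1+O(r_0))+o(t),\qquad Q=2tr_0^2(I+O(r_0))+o(t),\qquad P\to P_0.
\]
Fix $r_0$ and then $t$ so small that $p_0$, all $p_l^+$, $P$ and $Q$ are positive. These conditions are open. We may thus move $u$ slightly so that they persist, all weights are positive, and $DA(u)\ne0$. Let $\pi$ be the resulting law. There is then a vector $q$, tangent to the graph and with $\sum q_i=0$, such that
\begin{equation}\label{eq:q}
\sum_iq_i\I_\pi(a_i)=0,\qquad\sum_iq_ia_i\ne0.
\end{equation}

\emph{A non-scalar derivative.} Suppose that $P^{-1}D\I_\pi(g)=s(g)I$ for all $g\in\R^d$. Then the $l$-th coordinate of $P^{-1}\I_\pi$ depends only on the $l$-th coordinate of $g$, and so does its derivative $s(g)$. This holds for both $l=1$ and $l=2$, so $s$ is constant. The last identity in \eqref{eq:deriv} forces $s=1$. Hence $\I_\pi(g)=Pg+\text{const}$, which contradicts \eqref{eq:q}.

So $P^{-1}D\I_\pi(g)$ is non-scalar at some $g$. Add this point as the last atom $a_N$, with a small positive weight, and adjust $p^+$ by the implicit function theorem to keep $M=0$. By continuity, all the required properties hold.
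\end{proof}

\subsection{A strongly convex problem with a curve of equilibria}\label{sec:curve}

Take $\pi$, $P$, $Q$ and $W$ from Lemma~\ref{lem:rigid}. Since $W$ is non-scalar, there is a unit vector $v$ such that $v$ and $W^\top v$ are linearly independent. Choose $w$ with
\[
\ip wv=1,\qquad\ip{Ww}{v}=-1.
\]
Let $\pi_r$ be $\pi$ with the atom $a_N$ moved to $a_N+rw$. By the implicit function theorem and \eqref{eq:deriv}, there is a $C^{1,1}$ curve $\zeta$ on an interval $[-r_1,r_1]$ such that
\[
M(\pi_r-\zeta(r))=0,\qquad\zeta(0)=0,\qquad\zeta'(0)=Ww.
\]
Shrink $r_1$ so that, on this interval, $-\ip{\zeta'(r)}{v}\ge1/2$ and $P_r^*:=P(\pi_r-\zeta(r))$ is positive. Extend $\zeta$ affinely to a $C^{1,1}$ curve on $\R$, and put $\varphi(r):=-\int_0^r\ip{\zeta(s)}{v}\,ds$. Let $\omega$ be a smooth convex function with $\omega(r)=r^2/2$ on $[-r_1,r_1]$ and with $\omega''$ compactly supported. Write $\theta_\perp:=\theta-\ip\theta vv$. On $\X=\{0,\dots,N\}$, with $\D=p$, define
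\begin{equation}\label{eq:loss}
f(\theta,i):=\varphi(\ip w\theta)+\frac\Lambda2|\theta_\perp|^2+\ip{a_i}{\theta}+\mathbf 1_{\{i=N\}}\,\omega(\ip w\theta),
\end{equation}
where $\Lambda$ is a large constant. The linear map $\theta\mapsto(\ip w\theta,\theta_\perp)$ is injective, and $\varphi''$ is bounded, Lipschitz and at least $1/2$. Hence Assumption~\ref{as:loss} holds. Note that $f(0,i)=0$ and $\nabla f(0,i)=a_i$.

Put
\[
r:=\ip w\theta,\qquad\tilde\zeta:=\zeta-\ip\zeta vw,\qquad y:=\Lambda\theta_\perp+\tilde\zeta(r).
\]
Both $\tilde\zeta$ and $y$ are orthogonal to $v$. The first two terms of \eqref{eq:loss} have gradient $y-\zeta(r)$. So, for $|r|\le r_1$, the law of $\nabla f(\theta,i)$ is $\pi_r-\zeta(r)+y$. By \eqref{eq:shift}, the field $h:=h_\D$ satisfies
\begin{equation}\label{eq:h}
h(\theta)=P_r^*y+O(|y|^2)
\end{equation}
for $|y|\le1$, with a constant independent of $\Lambda$. In particular, $h$ vanishes on the curve $\{y=0,\ |r|\le r_1\}$, which is parametrized by
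\[
\gamma(r):=rv-\Lambda^{-1}\big(\tilde\zeta(r)-\ip{w}{\tilde\zeta(r)}v\big).
\]
We also have $\theta-\gamma(r)=\Lambda^{-1}(y-\ip wyv)$.

\emph{Attraction to the curve.} Let $V:=|y|^2/2$. Since $y\perp v$, \eqref{eq:h} gives, for $|r|\le r_1$ and small $|y|$,
\[
\ip{\nabla V}{h}=\Lambda\ip yh+\ip{y}{\tilde\zeta'(r)}\ip wh\ge(c\Lambda-C)|y|^2,
\]
with $c,C$ independent of $\Lambda$. Let $\alpha(r):=(P_r^*)^{-\top}v$. As $\Lambda\to\infty$ we have $\gamma'(0)\to v$, and both $P^{-1}$ and $Q$ are positive. We can therefore fix $\Lambda$ so that $c\Lambda-C\ge1$, $\ip{\alpha(0)}{\gamma'(0)}>0$, and
\begin{equation}\label{eq:tau}
\ip{v}{Q\tau}>0,\qquad\text{where}\quad\tau:=\frac{\gamma'(0)}{\ip{\alpha(0)}{\gamma'(0)}}.
\end{equation}

\emph{A coordinate along the curve.} We use Whitney's extension theorem \cite[Chapter~VI]{Stein} in the following form. Suppose that a function $\chi$ and a Lipschitz vector field $\alpha$ on a compact set satisfy $|\chi(x')-\chi(x)-\ip{\alpha(x)}{x'-x}|\le C|x'-x|^2$. Then $\chi$ extends to a $C^{1,1}$ function on $\R^d$ whose gradient equals $\alpha$ on that set.

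We apply it on $\gamma([-r_1,r_1])$, with the field $\alpha(r)$ and with $\chi(\gamma(r)):=\int_0^r\ip{\alpha}{\gamma'}$. The hypothesis holds because $\alpha$ is Lipschitz and $\ip{w}{\gamma(r)}=r$. Then $\nabla\chi(\theta)=\alpha(r)+O(|y|)$. Since $\ip{\alpha(r)}{P_r^*y}=\ip vy=0$, \eqref{eq:h} gives $\ip{\nabla\chi}{h}=O(|y|^2)$. Moreover, $\theta=r\gamma'(0)+O(r^2+|y|)$ and $\chi(\theta)=\ip{\alpha(0)}{\theta}+O(|\theta|^2)$.

To summarize, there is a small ball $\U$ centred at $0$ such that, on the ball of twice its radius,
\begin{gather}
\ip{\nabla V}{h}\ge|y|^2,\qquad|\nabla V|\le C|y|,\qquad|\ip{\nabla\chi}{h}|\le C|y|^2,\label{eq:V}\\
\theta=\chi(\theta)\tau+O(|y|+|\theta|^2),\qquad|\theta|\le C(|\chi(\theta)|+|y|).\label{eq:coord}
\end{gather}

\subsection{Drift along the curve}

Let $h_e$ be the mean field for a dataset with frequencies $p+e$. By Lemma~\ref{lem:analytic}, on $\U$ we have
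\[
h_e(\theta)=h(\theta)+\sum_ie_i\I_\pi(a_i)+O(|\theta||e|+|e|^2).
\]
Put $\lambda(e):=\sum_ie_i\ip{v}{P^{-1}\I_\pi(a_i)}$. Together with \eqref{eq:V}, this gives
\begin{equation}\label{eq:pert}
\ip{\nabla V}{h_e}\ge\tfrac12|y|^2-C|e|^2,\qquad
\ip{\nabla\chi}{h_e}=\lambda(e)+O(|y|^2+|\theta||e|+|e|^2).
\end{equation}
The idea of following a quantity that the fast motion conserves comes from \cite{Katz,LWA}.

\begin{lemma}\label{lem:drift}
There is a constant $C$ such that the following holds for all small $\delta>0$. Suppose that
\[
|\theta_0|\le\delta^2,\qquad|e|\le\delta^2,\qquad S_k|e|\le\delta,\qquad\sum_{j<k}\eta_j^2\le\delta^{10}.
\]
Then, with probability at least $1-C\delta^2$, the iterates stay in $\U$ up to time $k$ and
\[
|\theta_k+S_k\lambda(e)\tau|\le C\delta^{3/2}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:avg} to $V$ and to $\chi$. By Markov's inequality, both remainders are at most $\delta^3$ with probability at least $1-C\delta^2$. On this event, \eqref{eq:pert} gives, for all $j\le k\wedge k^\star$,
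\[
V(\theta_j)+\tfrac12\sum_{i<j}\eta_i|y(\theta_i)|^2\le C\delta^3,\qquad
\chi(\theta_j)=-S_j\lambda(e)+O\Big(\delta^2+\delta\max_{i<j}|\theta_i|\Big).
\]
In particular, $|y(\theta_j)|\le C\delta^{3/2}$ and $|\chi(\theta_j)|\le C\delta$. Each step has length $O(\delta^5)$, so \eqref{eq:coord} applies to $\theta_j$ and yields $|\theta_j|\le C\delta$. For small $\delta$ this excludes $k^\star\le k$. Substituting back gives $\chi(\theta_k)=-S_k\lambda(e)+O(\delta^2)$, and \eqref{eq:coord} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We use the problem \eqref{eq:loss}. We fix a small $\delta$ below, and then take the constant $c$ of the theorem small in terms of $\delta$. For an i.i.d.\ sample, $\E e_ie_j=(p_i\mathbf 1_{\{i=j\}}-p_ip_j)/n$. Since $\sum p_i\I_\pi(a_i)=0$, \eqref{eq:tau} gives
\begin{equation}\label{eq:cov}
\E\Big[\lambda(e)\sum_ie_i\ip{a_i}{\tau}\Big]=\frac{\ip{v}{Q\tau}}{n}>0.
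\end{equation}
In particular, there is a unit vector $q$ with $\sum q_i=0$ and $\lambda(q)>0$.

\emph{Proof of \eqref{eq:lowW}.} Let $k\le T$ be the largest index with $S:=S_k\le\delta^2n$. Then $S\ge\min\{S_T,\delta^2n-1\}\ge1/\delta$. By rounding, choose two datasets with frequencies $p+e^\pm$, where $e^\pm=\pm\frac{\delta}{2S}q+O(1/n)$. Then $Se^\pm=\pm\frac\delta2q+O(\delta^2)$, so Lemma~\ref{lem:drift} applies to both. With probability at least $1-C\delta^2$, the respective iterates lie within $C\delta^{3/2}$ of the points $\mp\frac\delta2\lambda(q)\tau$. For small $\delta$, their laws are therefore at $\W$-distance at least $\delta\lambda(q)|\tau|/2$.

The two datasets can be ordered so that they differ in at most $Cn\delta/S$ positions. Change these positions one at a time. By the triangle inequality, some neighbouring pair satisfies $\W(\nu_k,\hat\nu_k)\ge c'S/n$ for a constant $c'>0$. This proves \eqref{eq:lowW}.

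\emph{Proof of \eqref{eq:lowG}.} Now let the sample be i.i.d., and let $k$ be the first index with $S:=S_k\ge\delta^{5/4}\sqrt n$. Then $k\le T$ and $S\le2\delta^{5/4}\sqrt n$. The loss $\ell$ is bounded and equals $f$ near $0$. We have $\operatorname{gen}_k(\ell)=-\E\sum_ie_i\ell(\theta_k,i)$. Write
\[
-\sum_ie_i\ell(\theta_k,i)=S\lambda(e)\sum_ie_i\ip{a_i}{\tau}+\mathcal E,
\]
so that $|\mathcal E|\le C(|e|+S|e|^2)$ always.

On the event $\mathcal A=\{\sqrt n|e|\le\delta^{-1/4}/2\}$, Lemma~\ref{lem:drift} applies conditionally on the sample. When its conclusion holds, the expansion $\ell(\theta,i)=\ip{a_i}{\theta}+O(|\theta|^2)$ gives $|\mathcal E|\le C\delta^{3/2}|e|$. It fails with conditional probability at most $C\delta^2$. Hence $\E[|\mathcal E|\mathbf 1_{\mathcal A}]\le C\delta^{3/2}/\sqrt n$. The tenth moment of $\sqrt n|e|$ is bounded uniformly in $n$, so $\E[|\mathcal E|\mathbf 1_{\mathcal A^c}]\le C\delta^2/\sqrt n$. With \eqref{eq:cov}, we obtain
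\[
\operatorname{gen}_k(\ell)\ge\frac{\delta^{5/4}\ip{v}{Q\tau}-C\delta^{3/2}}{\sqrt n}.
\]
The numerator is positive for small $\delta$, which proves \eqref{eq:lowG}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:adam}}

\begin{proof}
Suppose that $\Psi$ is unbiased. For $s>0$, the law $\pi=(s\delta_g+\delta_{-sg})/(1+s)$ is centred, so $M((1-t)\delta_0+t\pi)=0$ for all $t\in[0,1]$. Differentiating at $t=0$ gives $s\I_0(g)+\I_0(-sg)=0$. Dividing by $s$ and letting $s\to0$, \eqref{eq:I0} yields $\I_0(g)=P_0g$. This map is linear and invertible, so each of the two stated conditions implies bias.

For Adam and RMSProp, the $j$-th term of $\I_0$ is bounded by $C(\beta_1/\sqrt{\beta_2})^{\lfloor j/b\rfloor}$, so $\I_0$ is bounded. For normalized SGD and Muon, $|\Psi|\le C\min\{1,|\mathsf m|\}$, so $|\I_0(g)|=O(\log|g|)$ as $|g|\to\infty$.
\end{proof}

\begin{remark}\label{rem:clip}
Theorem~\ref{thm:lower} also holds for SGD with each sample gradient clipped to norm at most $1$. To see this, smooth the clipping map inside the shell $0.9<|g|<1.1$. In Lemma~\ref{lem:rigid}, take $\pi^\sharp=\frac15\delta_{2\mathbf e_1}+\frac45\delta_{-\mathbf e_1/2}$ and $a_N=2\mathbf e_1$. The derivative of clipping at $a_N$ is singular and nonzero, so $W$ is non-scalar. No atom lies in the closed shell. For small $\U$, the smoothed and the original optimizers therefore agree until they leave $\U$, and Lemma~\ref{lem:drift} holds for both.
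\end{remark}

\section{Proofs of the Equivalence Results}\label{app:equiv}

In Sections~\ref{sec:flow}--\ref{sec:proofequiv}, Assumptions~\ref{as:loss} and~\ref{as:reg} hold. We fix $R_0$, with the corresponding $R$ from Assumption~\ref{as:reg}(i). A state $s=(\theta,G)$ is \emph{reachable} if some sequence of data points leads to it from $|\theta_0|\le R_0$ and $G_0=0$. Reachable states are uniformly bounded. Here $T$ denotes a time for the mean flow, and only the constants written $C_T$ depend on it.

\subsection{Preliminaries on the mean flow}\label{sec:flow}

The fields $h_\D$ and their derivatives are bounded and Lipschitz on bounded sets, uniformly in $\D$. The field $h_\D$ is also continuous in $\D$ for weak convergence.

Start from a reachable state, and let $\vartheta$ be the mean flow of the empirical law with the same initial parameter. Apply Lemma~\ref{lem:avg} to the coordinate functions. With Gr\"onwall's inequality, this gives, for small $\eta$,
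\begin{equation}\label{eq:ode}
\E\max_{k\le\lceil T/\eta\rceil}|\theta_k-\vartheta(k\eta)|\le C_T\sqrt\eta,
\end{equation}
as long as $\vartheta$ remains in a fixed ball. Letting $\eta\to0$ shows that a flow started with $|\vartheta(0)|\le R_0$ never leaves the ball of radius $R$. By approximation with empirical laws, this holds for all $\D$. Since $R_0$ is arbitrary, all flows exist for all time, are locally uniformly bounded, and depend continuously on $\D$ and on the initial point. Thus \eqref{eq:ode} holds without the proviso.

Suppose now that $\Psi$ is unbiased. Let $\pi_\theta$ be the law of $\nabla f(\theta,x)-\nabla F_\D(\theta)$, which is centred. By \eqref{eq:shift},
\begin{equation}\label{eq:local}
h_\D(\theta)=P(\pi_\theta)\nabla F_\D(\theta)+O(|\nabla F_\D(\theta)|^2).
\end{equation}
The centred laws on a closed ball form a compact set, so by Assumption~\ref{as:reg}(iii) the matrices $P(\pi_\theta)$ are uniformly positive. Hence there are $c,c_0>0$, independent of $\D$, such that
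\begin{equation}\label{eq:basin}
\ip{h_\D}{\nabla F_\D}\ge c|\nabla F_\D|^2\qquad\text{on }\ \mathcal B_\D:=\{F_\D-\min F_\D<c_0\}.
\end{equation}
By strong convexity, a trajectory that enters $\mathcal B_\D$ converges exponentially to the minimizer $\theta_*$ of $F_\D$.

\subsection{Contraction over a block of iterations}

For two states, define $\operatorname{dist}(s,\hat s):=|\theta-\hat\theta|+\sqrt\eta\,\|G-\hat G\|$. Consider two runs from reachable states, on datasets $X_n\cong\hat X_n$, that use the same indices. Put $\Delta_k:=\theta_k-\hat\theta_k$, $\delta:=\operatorname{dist}(s_0,\hat s_0)$ and $K:=\lceil T/\eta\rceil$. Let $\iota_k$ be the indicator that the two batches at step $k$ differ, so that $\E\iota_k\le b/n$. Then
\begin{equation}\label{eq:onestep}
\begin{aligned}
\|G_{k+1}-\hat G_{k+1}\|&\le\varrho\|G_k-\hat G_k\|+C|\Delta_k|+C\iota_k,\\
|\Delta_{k+1}-\Delta_k|&\le C\eta\|G_{k+1}-\hat G_{k+1}\|.
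\end{aligned}
\end{equation}
For a large constant $C_1$, the quantity $N_k:=|\Delta_k|+C_1\eta\|G_k-\hat G_k\|$ therefore satisfies $N_{k+1}\le(1+C\eta)N_k+C\eta\iota_k$. It follows that
\begin{equation}\label{eq:gronwall}
\max_{k\le K}|\Delta_k|\le C_T\Big(\delta+\eta\sum_{k<K}\iota_k\Big).
\end{equation}

\begin{lemma}\label{lem:contract}
Suppose that (c) holds. Then $\Psi$ is unbiased, and there is a $T$ such that, for all small $\eta$, two such runs on the same dataset satisfy
\[
\E\operatorname{dist}(s_K,\hat s_K)\le\tfrac12\operatorname{dist}(s_0,\hat s_0).
\]
\end{lemma}

\begin{proof}
For a centred $\pi$, apply (c) to the loss $|\theta|^2/2+\ip x\theta$ with $x\sim\pi$. The limit $0$ must be an equilibrium, so $M(\pi)=0$. Thus $\Psi$ is unbiased.

\emph{Step 1: the mean flow contracts.} By (c), every trajectory enters the open set $\mathcal B_\D$. The laws on $\X$ form a compact set. By continuity, the entrance time is bounded uniformly over $\D$ and over initial points of norm at most $R$. Hence $|\vartheta(t)-\theta_*|\le Ce^{-ct}$ uniformly.

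Take $\D$ to be the empirical law, and write $h=h_\D$ and $H=\nabla^2F_\D(\theta_*)$. By \eqref{eq:local}, $Dh(\theta_*)=P(\pi_{\theta_*})H$. So, for small $\eta$, the matrix $I-\eta Dh(\theta_*)$ contracts the norm $\ip{z}{Hz}^{1/2}$ by a factor $1-c\eta$. Let $\vartheta$ and $\hat\vartheta$ be the flows from $\theta_0$ and $\hat\theta_0$, and put
\[
B_k:=\int_0^1Dh\big(t\vartheta(k\eta)+(1-t)\hat\vartheta(k\eta)\big)\,dt,\qquad
\Pi_k:=(I-\eta B_{K-1})\cdots(I-\eta B_k),
\]
with $\Pi_K=I$. Since $|B_k-Dh(\theta_*)|\le Ce^{-ck\eta}$,
\[
|\Pi_0|\le C\prod_{k<K}\big(1-c\eta+C\eta e^{-ck\eta}\big)\le Ce^{-cT}.
\]
Fix $T$ so that the right side is at most $1/4$.

\emph{Step 2: removing the memory.} Here $\iota_k=0$. By \eqref{eq:onestep} and \eqref{eq:gronwall}, $|\Delta_k|\le C_T\delta$ and $|\Delta_{k+1}-\Delta_k|\le C_T\sqrt\eta\,\delta$. Every $C^{1,1}$ map $\Theta$ satisfies, on bounded sets,
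\begin{equation}\label{eq:second}
|\Theta(x+z)-\Theta(x)-\Theta(x'+z')+\Theta(x')|\le C\big(|z-z'|+|z||x-x'|\big).
\end{equation}
With $\Gamma_k$ and $\psi_k$ as in the proof of Lemma~\ref{lem:avg}, put $E_k:=G_{k+1}-\Gamma_k(\theta_k)$ and $\hat E_k:=\hat G_{k+1}-\Gamma_k(\hat\theta_k)$. By \eqref{eq:frozen}, $\|E_k\|\le C(\eta+\varrho^k)$.

By \eqref{eq:second} for $\nabla f$, the entries of $E_k-\hat E_k$ created at a time $j\in[0,k]$ have size at most $C_T(k-j)\sqrt\eta\,\delta$. The older entries have total norm at most $C_T\varrho^k\delta/\sqrt\eta$. Hence $\|E_k-\hat E_k\|\le C_T(\sqrt\eta+\varrho^k/\sqrt\eta)\delta$. Applying \eqref{eq:second} to $\Psi$ now gives
\begin{equation}\label{eq:linear}
\Delta_{k+1}=(I-\eta A_k)\Delta_k+\mathcal E_k,\qquad\sum_{k<K}|\mathcal E_k|\le C_T\sqrt\eta\,\delta,
\end{equation}
where $A_k:=\int_0^1D\psi_k(t\theta_k+(1-t)\hat\theta_k)\,dt$.

\emph{Step 3: averaging.} Define $\bar A_k$ like $A_k$, with $\vartheta(k\eta)$ and $\hat\vartheta(k\eta)$ in place of the iterates. Then $\E\bar A_k=B_k$, and \eqref{eq:ode} gives $\E|A_k-\bar A_k|\le C_T\sqrt\eta$. Resampling $\xi_{k-l}$ changes $\bar A_k$ by $O(\varrho^l)$. The martingale decomposition in the proof of Lemma~\ref{lem:avg} thus applies to $\bar A_k-B_k$. Consequently,
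\[
Y_k:=\eta\sum_{j<k}(A_j-B_j)\qquad\text{satisfies}\qquad\E\max_{k\le K}|Y_k|\le C_T\sqrt\eta.
\]
From \eqref{eq:linear},
\[
\Delta_K=\Pi_0\Delta_0-\sum_{k<K}\Pi_{k+1}(Y_{k+1}-Y_k)\Delta_k+\sum_{k<K}\Pi_{k+1}\mathcal E_k.
\]
The sequence $(\Pi_k)$ has supremum and total variation at most $C_T$. By \eqref{eq:linear}, those of $(\Delta_k)$ are at most $C_T\delta$. Summation by parts therefore bounds the middle sum by $C_T\delta\max_k|Y_k|$. Hence $\E|\Delta_K|\le(1/4+C_T\sqrt\eta)\delta$. Finally, \eqref{eq:onestep} gives $\sqrt\eta\,\|G_K-\hat G_K\|\le(\varrho^K+C_T\sqrt\eta)\delta$. The lemma follows for small $\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equiv}}\label{sec:proofequiv}

\begin{proof}
\emph{(c) implies (a) and (b).} We apply the perturbation argument of \cite{RS,ZGRS} to blocks of $K$ steps. In each block, introduce a third run that starts from the current state of the $\hat X_n$-run but uses $X_n$. Its states are reachable. Lemma~\ref{lem:contract} compares it with the $X_n$-run. The bounds \eqref{eq:onestep} and \eqref{eq:gronwall}, with $\delta=0$, compare it with the $\hat X_n$-run. Thus
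\[
\E\operatorname{dist}(s_{(j+1)K},\hat s_{(j+1)K})\le\frac12\E\operatorname{dist}(s_{jK},\hat s_{jK})+\frac{C_T}n\mathbf 1_{\{X_n\ne\hat X_n\}}.
\]
We iterate this inequality and use \eqref{eq:gronwall} within the last block. Since $T$ is fixed and $G_0=\hat G_0=0$, we obtain
\[
\E|\theta_k-\hat\theta_k|\le Ce^{-c\eta k}|\theta_0-\hat\theta_0|+\frac Cn\mathbf 1_{\{X_n\ne\hat X_n\}}.
\]
This gives (a) and (b). The loss $f$ is Lipschitz on the ball that contains the iterates, so the bound on $\operatorname{gen}_k(f)$ follows as well.

\emph{(b) implies (c).} Let $\eta\to0$ in (b), using \eqref{eq:ode}, and approximate $\D$ by empirical laws. It follows that any two trajectories of any mean flow approach each other. Hence $h_\D$ has at most one zero, and Theorem~\ref{thm:lower} shows that $\Psi$ is unbiased. The minimizer of $F_\D$ is then an equilibrium, so every trajectory converges to it.

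\emph{(a) implies (c).} If $\Psi$ were biased, \eqref{eq:lowW} with $\eta=1/n$ and horizon $\lfloor cn^2\rfloor$ would contradict (a) for large $n$. So $\Psi$ is unbiased, and \eqref{eq:basin} holds.

Fix $f$, $\D$ and $\theta_0$. Adjoin to $\X$ an isolated point $x_\circ$ with $f(\cdot,x_\circ):=F_\D$. The enlarged problem satisfies Assumption~\ref{as:loss}. The laws $\D_u:=(1-u)\delta_{x_\circ}+u\D$, $u\in[0,1]$, all have risk $F_\D$, and hence the same minimizer and the same set $\mathcal B_\D$. Let $\vartheta_u$ be their mean flows from $\theta_0$. We claim that
\begin{equation}\label{eq:homotopy}
\sup_{t\ge0}|\vartheta_u(t)-\vartheta_{u'}(t)|\le C|u-u'|\qquad\text{for rational }u,u'.
\end{equation}
If $\D$ is replaced by an empirical law in the two mixtures, they are represented by datasets of a common size $n$ that differ in $|u-u'|n$ positions. For these, \eqref{eq:homotopy} follows from (a) and \eqref{eq:ode} as $\eta\to0$. Letting the empirical law converge to $\D$, at each fixed $t$, proves the claim.

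By Assumption~\ref{as:reg}(ii), $F_\D$ is a strict Lyapunov function for $\vartheta_0$, so $\vartheta_0(t)\to\theta_*$. If $\vartheta_u(t)\to\theta_*$ and $|u-u'|$ is below a fixed threshold, then \eqref{eq:homotopy} forces $\vartheta_{u'}$ to enter $\mathcal B_\D$, and so it also converges to $\theta_*$. Finitely many such steps reach $u=1$, which is (c).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:adopt}}

\begin{proof}
For i.i.d.\ entries, $g_j$ is independent of $\mathsf v_{j+1}$. Hence
\[
M(\pi)=\operatorname{diag}\big(\E(\epsilon^2+\mathsf v_0)^{-1/2}\big)\int g\,\pi(dg).
\]
This gives parts (ii) and (iii) of Assumption~\ref{as:reg}. It also shows that $F_\D$ is a strict Lyapunov function, so (c) holds. It remains to verify part (i).

Let $g^{(k)}$ be the batch gradient at time $k$, with $g^{(k)}=0$ for $k<0$, and let $u^{(k)}$ be its normalized value. The update at time $k$ is $\Psi^{(k)}=(1-\beta_1)\sum_j\beta_1^ju^{(k-j)}$. Put $E:=2L+LR_0$ and $B:=(1-\beta_2)^{-1/2}+E/\epsilon$, and let $\eta\le1/(B\sqrt d)$.

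We claim that $|g^{(k)}-g^{(k-1)}|\le E$ for all $k$. This holds for $k\le0$. If it holds up to time $k$, then all coordinates of $u^{(j)}$, $j\le k$, are at most $B$ in absolute value. So $|\theta_{k+1}-\theta_k|\le1$ and $|g^{(k+1)}-g^{(k)}|\le2L$, which proves the claim.

Fix $x\in\X$, put $F=f(\cdot,x)$, and let $z$ be a coordinate of $\nabla F(\theta_k)$. The same coordinate of $g^{(k-j)}$ is within $(j+1)E$ of $z$. In particular, the denominator of $u^{(k)}$ in this coordinate is at most $C(1+|z|)$. Suppose that $|z|\ge2E$, and consider the product of $z$ with the corresponding coordinate of $\Psi^{(k)}$. The term $j=0$ contributes at least $c|z|$. The other terms with $(j+1)E\le|z|$ are nonnegative. The remaining terms contribute at least $-B|z|\beta_1^{|z|/E-1}\ge-C$. Coordinates with $|z|<2E$ contribute at least $-2EB$. Summing over the coordinates gives
\[
\ip{\nabla F(\theta_k)}{\Psi^{(k)}}\ge c|\nabla F(\theta_k)|-C.
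\]
Since $\Psi^{(k)}$ is bounded and $F$ is $L$-smooth and strongly convex, $F(\theta_{k+1})\le F(\theta_k)$ whenever $\theta_k$ lies outside a fixed ball. All steps have length at most $1$, so the iterates are uniformly bounded. Theorem~\ref{thm:equiv} now applies.
\end{proof}

\end{document}
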